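\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Real}{\mathcal{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}

\title{Memory Thresholds for Randomized\\ Affine Dynamics over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip versions of a stable affine iteration usually oscillate, and time-averaging recovers the limit with a mean-square error of order $1/k$. We ask how many real registers per node are needed to do better, within the class of linear protocols with i.i.d.\ pairwise updates and convergent expected dynamics. If $m$ registers, helped by averaging or decreasing gains, give error $o(1/k)$, then $3m$ registers give exponential convergence. On dense graphs, and on geometric graphs with comparable degrees, the threshold for almost all weights is of the order of the \emph{square root} of the degree. Tree-like networks behave differently. Consider PageRank and opinion dynamics with uniform weights and activations on $d$-regular graphs of large girth, and protocols with bounded coefficients and relaxation time. There the threshold is of order $d$, and with $o(d)$ registers no such protocol improves the asymptotic error of plain time-averaging by more than a factor $1+o(1)$ as $d$ grows.
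\end{abstract}

\section{Introduction}

Many network problems amount to finding the fixed point of an affine map whose sparsity is that of the network. In the gossip approach~\cite{boyd}, this must be done by updates that involve one random pair of neighbors at a time.

Ravazzi, Frasca, Tempo, and Ishii~\cite{rfti} studied randomized algorithms for three such problems: sensor localization, PageRank computation, and opinion dynamics. The states of these algorithms keep oscillating, but their time-averages converge to the fixed point. The price is a mean-square error of order $1/k$ after $k$ updates. The paper closes by asking for exponentially fast algorithms and by suggesting that memory at the nodes can provide them.

Enough memory is known to work. Asynchronous iterations~\cite[Ch.~6]{bt} and the localization algorithm of~\cite{carli} keep a copy of the state of every neighbor. The robust ADMM of~\cite{bastianello} keeps $d+1$ variables at a node of degree $d$. Three questions remain. Is a variable for every link necessary? Can less memory give an intermediate rate, such as $1/k^2$? Can it at least reduce the constant in front of $1/k$?

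We study these questions for all linear protocols with i.i.d.\ pairwise updates, $m$ real registers per node, and convergent expected dynamics. The coefficients may depend on the whole problem, and the output may be smoothed by weighted time-averages and by decreasing gains. There are three main results.

First, intermediate rates save at most a constant factor in memory. If $m$ registers give error $o(1/k)$, then the solution map has a certain static factorization. This factorization in turn yields an exponentially convergent protocol with $3m$ registers (Theorem~\ref{thm:gap}).

Second, a variable for every link is often far more than is needed. If at most $b$ nodes lie within three hops of any node, then $9\lceil\sqrt b\,\rceil$ registers suffice for every solvable problem. In particular, $O(\sqrt n)$ registers suffice on every network with $n$ nodes. Conversely, on a network of average degree $\bar d$, for almost all weights the $1/k$ barrier cannot be crossed with $\sqrt{\bar d/6}$ registers (Theorem~\ref{thm:sqrt}). The bounds match up to constants on dense graphs and on geometric graphs with comparable degrees.

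Third, on tree-like networks time-averaging is hard to improve. Take PageRank or opinion dynamics with uniform weights and activations on a $d$-regular graph of large girth. Among protocols with bounded coefficients and relaxation time, the threshold is of order $d$. Moreover, as the girth grows, $m$ registers reduce the asymptotic error of plain time-averaging by at most a fraction $16m/d+O(d^{-1/2})$ (Theorem~\ref{thm:tree} and Proposition~\ref{prop:plain}).

We know of no earlier lower bound on the memory needed to cross the $1/k$ barrier in this class. The closest results concern other models. Ryu~\cite{ryu} and Malitsky and Tam~\cite{mt} found the least state dimension of deterministic resolvent splittings. Olshevsky and Tsitsiklis~\cite{ot} bounded the speed of averaging with one scalar per node. In distributed computing, the number of bits needed to reach a silent configuration is related to locally checkable certificates~\cite{dgs,kkp}, and our factorization is a linear analogue of these.

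Several of our tools are classical. The quantity $\sigma^2$ in Lemma~\ref{lem:var} is the asymptotic variance of averaged stochastic approximation~\cite{pj}, and we obtain it by H\'ajek's projection~\cite{hajek}. Counting parameters and zero patterns is standard in algebraic complexity~\cite{bcs,rbg}. Splitting a row into blocks of square-root size comes from parallel matrix--vector multiplication~\cite{hlp}.

\subsection{Paper outline}
Section~\ref{sect:model} presents the three applications and the class of protocols. Section~\ref{sect:main} states the general theorems and then treats clustered and tree-like networks. Section~\ref{sect:conclusion} lists what remains open. The theorems are proved in the Appendices.

\subsection{Notation and preliminaries}
The network is a connected undirected graph $(\V,\E)$ with $n\ge3$ nodes and no self-loops. Its degrees are $d_i$, with minimum $d_{\min}$, maximum $d_{\max}$, and average $\bar d$. We write $b_r$ for the largest number of nodes within distance $r$ of a node. The girth is the length of a shortest cycle. A matrix $P\in\R^{\V\times\V}$ is \emph{adapted} to the graph if $P_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin\E$.

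The standard basis vectors are $\e_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. If $A$ has full column rank, then $A^\dag=(A^\top A)^{-1}A^\top$. A matrix is Schur stable if its eigenvalues have modulus less than one, and Hurwitz if they have negative real part.

\section{Affine dynamics and gossip with memory}\label{sect:model}

Let $P$ be adapted to the graph, with $I-P$ invertible. Node $i$ holds an input $u_i$ and must compute the $i$th entry of
\begin{equation}\label{eq:problem}
x^\star=Gu,\qquad G=(I-P)^{-1}.
\end{equation}
If $P$ is Schur stable, this is the limit of the synchronous dynamics $x(k+1)=Px(k)+u$. A protocol has to work for every input $u$.

\subsection{Three applications}\label{sect:examples}
Let $W_{ij}=1/d_i$ if $\{i,j\}\in\E$ and $W_{ij}=0$ otherwise, and let $\rho\in(0,1)$. We use the following versions of the problems in~\cite{rfti}.

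\emph{Sensor localization.} Positions are estimated by least squares from noisy differences along the edges, and one node serves as an anchor. The normal equations have the form~\eqref{eq:problem}, where $P$ is $W$ with the row of the anchor set to zero. The input of the anchor is its position. Any other node has as input the mean of its relative measurements.

\emph{PageRank computation.} Here $P=\rho W^\top$, and $u$ is $1-\rho$ times the personalization vector.

\emph{Opinion dynamics.} In the model of Friedkin and Johnsen~\cite{fj} with common susceptibility $\rho$, we have $P=\rho W$, and $u$ is $1-\rho$ times the vector of prejudices.

In each case $P$ is nonnegative and Schur stable.

\subsection{Protocols and smoothing}
Give every node $m$ real registers, and collect them in $z\in\R^N$ with $N=nm$. A row or column vector is \emph{supported on} the edge $\{i,j\}$ if it vanishes outside the registers of $i$ and $j$. An $N\times N$ matrix is supported on this edge if all its rows and columns are. Matrices $J\in\R^{N\times n}$ and $C\in\R^{n\times N}$ are \emph{local} if they are block diagonal, with one block per node.

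\begin{definition}[Protocol]\label{def:protocol}
A \emph{protocol of order $m$} consists of local matrices $C,J$ and an i.i.d.\ sequence $(e(k),M(k))$ with finitely many values, such that:
\begin{enumerate}
\item $e(k)$ equals each edge $e$ with a probability $p_e>0$, and $M(k)$ is supported on $e(k)$;
\item $(I+\bar M)^k$ converges as $k\to\infty$, where $\bar M=\Exp[M(k)]$.
\end{enumerate}
A \emph{smoothing} consists of deterministic gains $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$ and deterministic weights $c_{k\ell}\ge0$ with $\sum_{\ell=0}^kc_{k\ell}=1$ and $\lim_kc_{k\ell}=0$ for every $\ell$.
\end{definition}

The state and the estimate are given by $z(0)=Ju$ and
\begin{align}
z(k+1)&=z(k)+\alpha_kM(k)z(k),\label{eq:dyn}\\
\hat x(k)&=\textstyle\sum_{\ell=0}^kc_{k\ell}\,Cz(\ell).\nonumber
\end{align}
Thus $\hat x(k)=\hat G(k)u$ for a random matrix $\hat G(k)$. We measure the error by
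\[
\mse(k)=\Exp\|\hat G(k)-G\|_F^2,
\]
which is the mean-square error for an independent input with $\Exp[uu^\top]=I$. The protocol \emph{converges exponentially} if $\mse(k)$ decays geometrically when $\alpha_k=1$ and $c_{kk}=1$, that is, with no smoothing.

Throughout the paper we write
\begin{gather*}
M_e=\Exp[M(k)\mid e(k)=e],\qquad \Pi=\lim_k(I+\bar M)^k,\\
D=\textstyle\sum_{k\ge0}\big((I+\bar M)^k-\Pi\big).
\end{gather*}
The matrices $\bar M$, $\Pi$, $D$ commute, and
\begin{equation}\label{eq:group}
\bar M\Pi=D\Pi=0,\qquad -\bar MD=I-\Pi .
\end{equation}
That is, $D$ is the group inverse of $-\bar M$.

Affine updates are included by keeping $u_i$ in a register. Protocols that rely on conserved sums are included too. Two examples with uniform probabilities $p_e$ mark the ends of the range that we study.

The \emph{plain protocol} has order two, with registers $u_i$ and $x_i$ and output $x_i$. When $\{i,j\}$ is active, node $i$ sets
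\begin{equation}\label{eq:plain}
x_i\leftarrow x_i+\alpha_k\Big(P_{ij}x_j+\frac{u_i-(1-P_{ii})x_i}{d_i}\Big),
\end{equation}
and node $j$ acts symmetrically. This update has the form of the gossip opinion rule in~\cite{rfti}. Its expected dynamics is a lazy version of the synchronous one, and converges if $P$ is Schur stable.

The \emph{copying protocol}, for the three applications, has order $d_{\max}+1$. Node $i$ keeps $u_i$ and a register $y_{ij}$ for each neighbor $j$, and outputs $x_i=u_i+\sum_jP_{ij}y_{ij}$. When $\{i,j\}$ is active, $y_{ij}\leftarrow x_j$ and $y_{ji}\leftarrow x_i$.

We will use the following standard fact twice.

\begin{lemma}[Small gains]\label{lem:small}
Let $(F(k),f(k))$ be i.i.d.\ with finitely many values, with $\Exp[F(k)]$ Hurwitz and $\Exp[f(k)]=0$. Let $\xi(k+1)=\xi(k)+\alpha(F(k)\xi(k)+f(k))$. There is $c>0$ such that, for all small enough $\alpha>0$,
\[
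\Exp\|\xi(k)\|^2\le c(1-\alpha/c)^k\|\xi(0)\|^2+c\,\alpha\,\Exp\|f(0)\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $Q\succ0$ solve $\Exp[F]^\top Q+Q\,\Exp[F]=-I$. In one step, the conditional mean of $\xi^\top Q\xi$ increases by at most $-\alpha\|\xi\|^2+c_1\alpha^2(\|\xi\|^2+\Exp\|f\|^2)$, with $c_1$ independent of $\alpha$. Take $\alpha\le1/(2c_1)$ and iterate.
\end{IEEEproof}

\section{Memory thresholds for randomized dynamics}\label{sect:main}

Our results rest on a notion that involves neither time nor probability.

\begin{definition}[Pairwise realization]\label{def:real}
The set $\Real_m$ consists of the matrices
\begin{equation}\label{eq:real}
C\big(I-S(RS)^\dag R\big)J ,
\end{equation}
where, with $m$ registers per node, $C$ and $J$ are local, each row of $R$ and each column of $S$ is supported on some edge, $R$ has full row rank, and $RS$ has full column rank. The matrices $R$ and $S$ may be empty.
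\end{definition}

The rows of $R$ are equations that two neighbors can check. The columns of $S$ are moves that two neighbors can make. Formula~\eqref{eq:real} starts from $Ju$, uses the moves to fit the equations by least squares, and reads the result locally.

\begin{theorem}[Gap between $1/k$ and exponential convergence]\label{thm:gap}
Let $G$ be any $n\times n$ matrix.
\begin{enumerate}
\item For every protocol of order $m$ and every smoothing there is $G'\in\Real_m$ such that
\[
\liminf_{k\to\infty}k\,\mse(k)\ge\frac{\|G-G'\|_F^2}{n^2m|\E|}.
\]
\item If $G\in\Real_m$, then for any positive edge probabilities some protocol of order $3m$ converges exponentially.
\end{enumerate}
In particular, if order $m$ allows $\liminf_kk\,\mse(k)=0$, then order $3m$ allows exponential convergence.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The reason for the first part is the following. To beat $1/k$, the limit of a protocol must be insensitive to the frequency of each edge. It is then determined by equations and moves attached to single edges, and at most $nm$ of each are linearly independent. Each has $2m$ coefficients, so only $O(nm^2)$ numbers matter. The weights of the problem, on the other hand, are about $n\bar d$ numbers. The next theorem shows that this count is often tight.

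\begin{theorem}[Square-root law]\label{thm:sqrt}
Consider problem~\eqref{eq:problem}.
\begin{enumerate}
\item For every adapted $P$ with $I-P$ invertible and any positive edge probabilities, some protocol of order $9\lceil\sqrt{b_3}\,\rceil$ converges exponentially.
\item Let $6m^2\le\bar d$. For Lebesgue almost every adapted $P$ there is $c(P)>0$ such that every protocol of order $m$, with any edge probabilities and any smoothing, satisfies
\[
\liminf_{k\to\infty}k\,\mse(k)\ge c(P).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. For almost all weights, the threshold is therefore of order $\sqrt{\bar d}$ whenever $b_3=O(\bar d)$. This holds on dense graphs, since $b_3\le n$. It also holds on unit-disk graphs in the plane with $d_{\max}=O(\bar d)$. Indeed, a disk of radius three is covered by $81$ squares of side $2/3$, and the nodes in each square form a clique, so $b_3\le81(d_{\max}+1)$.

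\begin{remark}[What is counted]\label{rem:scope}
The order counts state variables, as in realization theory. It does not count the constant coefficients of a protocol, and a message may carry up to $m$ numbers. The lower bounds do not cover discrete control logic, such as a pointer that makes a node wait for its neighbors in turn. Nor do they cover update matrices that vary in time other than through the gain $\alpha_k$. Averaging with local clocks is treated in Remark~\ref{rem:local}.
\end{remark}

\begin{remark}[Smooth nonlinear protocols]
As in~\cite{ot}, the lower bounds pass to nonlinear rules by linearization. Replace $J$, $C$, and $M(k)$ by differentiable maps with the same locality that vanish at the origin. Suppose that their derivatives at the origin form a protocol, and that $\Exp\|\hat x(k)-Gu\|^2\le\eps_k\|u\|^2$ for small $u$. For fixed $k$ this expectation is a finite sum. Taking $u=t\e_i$ and letting $t\to0$ shows that the linearized protocol has $\mse(k)\le n\eps_k$.
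\end{remark}

\subsection{The three applications on clustered networks}

Theorem~\ref{thm:sqrt} gives no estimate of the exponential rate, and its lower bound could miss the special weights of Section~\ref{sect:examples}. We now address both points.

Split time greedily into \emph{epochs}, each ending as soon as every edge has been active in it. With uniform probabilities, an epoch lasts at most $|\E|(1+\ln|\E|)$ steps on average. For a positive vector $w$, let $\|x\|_w=\max_i|x_i|/w_i$.

\begin{proposition}[A fast protocol]\label{prop:fast}
Suppose that $d_{\min}\ge2$, and that $\sum_j|P_{ij}|w_j\le\lambda w_i$ for all $i$, with $w>0$ and $\lambda<1$. Let $\nu=b_4/d_{\min}$. There is a protocol of order at most $(3\nu+2)\lceil\sqrt{d_{\min}}\,\rceil$ whose output $x(k)$, with no smoothing and for every order of activations, satisfies
\[
\|x(k)-x^\star\|_w\le\lambda^{q+1}\|x^\star\|_w
\]
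once $5q$ epochs have passed. Each node uses only its own row of $P$.
\end{proposition}

\begin{IEEEproof}
\emph{Clusters.} Let $s=\lceil\sqrt{d_{\min}}\,\rceil$. Choose a maximal family of disjoint stars, each made of a center and $s-1$ of its neighbors. Call the remaining nodes \emph{free}. By maximality, a free node has at most $s-2$ free neighbors, and hence at least $d_{\min}/2$ neighbors in stars. Any set of $f$ free nodes thus has at least $f/(2\nu)$ neighbors in stars, because $d_{\max}\le b_4$.

By Hall's theorem, each free node can be attached to a neighbor in a star so that no node receives more than $\lceil2\nu\rceil$ of them. This partitions $\V$ into clusters of at most $(2\nu+2)s$ nodes, each spanned by a tree of diameter at most four. If $i$ has a neighbor in a cluster, the star of that cluster lies within distance four of $i$. So $i$ has neighbors in at most $b_4/s\le\nu s$ clusters, its own included.

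\emph{Protocol.} Node $i$ stores $u_i$, a copy $y_{ih}$ for every other node $h$ of its cluster, and a partial sum $\sigma_{iB}$ for every cluster $B$ in which it has a neighbor. Copies and partial sums start at zero. The output is $x_i=u_i+\sum_B\sigma_{iB}$, and we write $y_{ii}=x_i$. When $\{i,j\}$ is active and $j\in B$, node $i$ sets
\[
\sigma_{iB}\leftarrow\textstyle\sum_{h\in B}P_{ih}y_{jh}.
\]
If $\{i,j\}$ is an edge of a cluster tree, it also sets $y_{ih}\leftarrow y_{jh}$ for every $h$ on the side of $j$. Node $j$ acts symmetrically. All right-hand sides use the old values.

\emph{Convergence.} Say that the state has level $a$ if all registers satisfy $|y_{ih}-x^\star_h|\le aw_h$ and
\[
\Big|\sigma_{iB}-\sum_{h\in B}P_{ih}x^\star_h\Big|\le a\sum_{h\in B}|P_{ih}|w_h .
\]
The initial state has level $\|x^\star\|_w$. At level $a$ we have $\|x-x^\star\|_w\le\lambda a$, so every update preserves the level. By induction on $t$, after $t$ further epochs the bound $|y_{ih}-x_h^\star|\le\lambda aw_h$ holds, and keeps holding, for all $h$ within tree distance $t$ of $i$. After four epochs it holds for all copies. The fifth epoch refreshes all partial sums, and the level becomes $\lambda a$. The argument applies to any initial values of the registers, so the expected dynamics converges.
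\end{IEEEproof}

In the three applications, any $\lambda<1$ above the spectral radius of $P$ is admissible, with $w=(I-P/\lambda)^{-1}\1$. Five epochs then do the work of one synchronous step.

\begin{corollary}[Unweighted problems]\label{cor:graphs}
There is an absolute constant $c>0$ such that, outside a fraction $2^{-n^2/4}$ of all graphs on $n$ labeled nodes, the following holds. Let $P$ be adapted, with $I-P$ invertible and $|P_{ij}|+|P_{ji}|>0$ on every edge. Then every protocol of order $m\le c\sqrt{n/\log n}$, with any smoothing, has $\liminf_kk\,\mse(k)>0$.
\end{corollary}

The proof is in Appendix~\ref{app:sqrt}. Almost all graphs are connected and have $\nu\le3$. On almost all graphs, the threshold for each of the three applications therefore lies between $c\sqrt{n/\log n}$ and $11\lceil\sqrt n\,\rceil$.

\subsection{PageRank and opinion dynamics on tree-like networks}

The protocols above let a node hear about many of its neighbors through one of them. This uses short cycles. We now show that without short cycles the saving is impossible, for protocols that remain well behaved as the network grows.

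Call a protocol \emph{$\kappa$-bounded} if its edge probabilities are uniform and
\[
\|C\|,\quad\|J\|,\quad\max_e\|M_e\|,\quad\|D\|/|\E|
\]
are all at most $\kappa$. The last quantity is the relaxation time of the expected dynamics, measured in activations per edge.

\begin{theorem}[Linear law]\label{thm:tree}
For all $d$, $m$ and all $\kappa,\gamma,\eta>0$ there is $g$ with the following property. Let the graph be $d$-regular with girth at least $g$, and let $|G_{ij}|\ge\gamma$ whenever $i$ and $j$ are adjacent. Then every $\kappa$-bounded protocol of order $m$, with any smoothing, satisfies
\[
\liminf_{k\to\infty}k\,\mse(k)\ge\frac{n^2d^2\gamma^2}{2}\Big(1-\frac{16m}{d}-\eta\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tree}. On a regular graph, PageRank and opinion dynamics both have $P=\rho W$. Then $G_{ij}\ge P_{ij}=\rho/d$ on the edges, and the bound becomes
\begin{equation}\label{eq:lower}
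\liminf_{k\to\infty}k\,\mse(k)\ge\frac{\rho^2n^2}{2}\Big(1-\frac{16m}{d}-\eta\Big).
\end{equation}
Plain time-averaging attains the leading constant.

\begin{proposition}[Matching protocols]\label{prop:plain}
Let $P=\rho W$ on a $d$-regular graph. The plain and copying protocols are $\kappa$-bounded, with $\kappa$ depending only on $d$ and $\rho$. The copying protocol converges exponentially. The plain protocol, with a small enough constant gain and uniform averaging weights, satisfies
\[
\limsup_{k\to\infty}k\,\mse(k)\le\frac{\rho^2n^2}{2}\Big(1+\frac{c_\rho}{\sqrt d}\Big),
\]
where $c_\rho$ depends only on $\rho$.
\end{proposition}

\begin{IEEEproof}
List the input registers last. For both protocols,
\[
\sum_eM_e=\begin{bmatrix}T-I&B\\0&0\end{bmatrix},
\]
where $T$ is $\rho$ times a doubly stochastic matrix and $\|B\|\le\sqrt d$. The nonzero blocks of $D/|\E|$ are $(I-T)^{-1}$ and $-(I-T)^{-2}B$. This proves boundedness. In the copying protocol, the largest error of a copy never increases, and it shrinks by a factor $\rho$ in every epoch. Epoch lengths are i.i.d.\ with geometric tails, so convergence is exponential.

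For the plain protocol with gain $\alpha$, the error $\xi=x-x^\star$ obeys the recursion of Lemma~\ref{lem:small}. Here $\Exp[F]=(P-I)/|\E|$, and on the edge $e=\{i,j\}$ the forcing term is
\[
f_e=\frac\rho d\Big[\e_i(\e_j-W\e_i)^\top+\e_j(\e_i-W\e_j)^\top\Big]Gu .
\]
The vectors $\zeta(k)=(F(k)-\Exp[F])\xi(k)+f(k)$ are martingale differences. Summing the recursion gives
\[
\sum_{\ell<k}\xi(\ell)=|\E|\,G\Big[\sum_{\ell<k}\zeta(\ell)-\frac{\xi(k)-\xi(0)}\alpha\Big].
\]
By Lemma~\ref{lem:small}, $\limsup_k\Exp\|\xi(k)\|^2=O(\alpha)$. Write $Gf_e=X_eu$ and sum over $u=\e_1,\dots,\e_n$. On a fixed graph we get, as $\alpha\to0$,
\[
\limsup_kk\,\mse(k)\le|\E|\sum_e\|X_e\|_F^2+O(\sqrt\alpha).
\]
Now $G$ is symmetric, $G\e_i=\e_i+\rho GW\e_i$, and $\|GW\e_i\|\le d^{-1/2}/(1-\rho)$. Hence $(d/\rho)X_e$ differs from $\e_i\e_j^\top+\e_j\e_i^\top$ by $O(d^{-1/2})$ in Frobenius norm, with a constant that depends only on $\rho$. Since $|\E|=nd/2$, the claim follows.
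\end{IEEEproof}

Thus, for these problems and for $\kappa$-bounded protocols on graphs of large girth, beating $1/k$ takes at least $d/16$ registers, and $d+1$ suffice. When $m=o(d)$, the lower bound~\eqref{eq:lower} and the error of the two-register rule~\eqref{eq:plain} agree to leading order.

\section{Concluding remarks}\label{sect:conclusion}

Within linear pairwise gossip, the $1/k$ rate reflects a shortage of state variables, and no choice of averaging weights or gains removes it. The amount of memory that does remove it depends on the short cycles of the network. It is of order $\sqrt d$ for generic weights on clustered networks, and of order $d$ for $\kappa$-bounded protocols on tree-like ones.

Three questions are left open. We do not know whether the linear threshold holds without $\kappa$-boundedness, or what the threshold is on general graphs. We have not removed the factor $\sqrt{\log n}$ in Corollary~\ref{cor:graphs}. Finally, on clustered networks we have not found how the best constant in front of $1/k$ depends on $m$.

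\appendices

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We first bound the error of a given protocol under all smoothings. Let $K=C\Pi$ and
\[
\sigma^2=\sum_ep_e\|CDM_e\Pi J\|_F^2 .
\]

\begin{lemma}\label{lem:var}
Suppose that $\liminf_kk\,\mse(k)<\infty$ for some smoothing. Then
\begin{equation}\label{eq:consistent}
KJ=G,\qquad KM_e\Pi J=KM_eDJ=0\quad\text{for all }e,
\end{equation}
and $\liminf_kk\,\mse(k)\ge\sigma^2$.
\end{lemma}

\begin{IEEEproof}
Let $\Phi(\ell,t)=\prod_{h=t}^{\ell-1}(I+\alpha_h\bar M)$. On the range of $I-\Pi$, the matrix $I+\bar M$ is Schur stable. So it is a contraction there by a factor $1-\beta$ in some norm, with $\beta\in(0,1)$. By convexity, for some constant $c$,
\[
\|\Phi(\ell,t)-\Pi\|\le c\prod_{h=t}^{\ell-1}(1-\beta\alpha_h).
\]
Hence $\Phi(\ell,t)\to\Pi$ as $\ell\to\infty$, and
\begin{equation}\label{eq:abs}
\sum_{t<\ell}\alpha_t\|\Phi(\ell,t+1)-\Pi\|\le c/\beta .
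\end{equation}
By~\eqref{eq:group}, $\alpha_t(\Phi(\ell,t+1)-\Pi)=D(\Phi(\ell,t+1)-\Phi(\ell,t))$ and $\alpha_t(\Phi(t,0)-\Pi)=D(\Phi(t,0)-\Phi(t+1,0))$. Both sums telescope, which gives
\begin{align}
\lim_{\ell\to\infty}\sum_{t<\ell}\alpha_t(\Phi(\ell,t+1)-\Pi)&=D,\label{eq:tel1}\\
\sum_{t\ge0}\alpha_t(\Phi(t,0)-\Pi)&=D.\label{eq:tel2}
\end{align}

For $t<k$, let $\Delta_{kt}(e)=\Exp[\hat G(k)\mid e(t)=e]-\Exp[\hat G(k)]$. By independence,
\[
\Delta_{kt}(e)=\alpha_t\!\sum_{\ell=t+1}^k\!c_{k\ell}\,C\Phi(\ell,t+1)(M_e-\bar M)\Phi(t,0)J .
\]
The variables $\Delta_{kt}(e(t))$ are projections of $\hat G(k)$ onto mutually orthogonal spaces of centered random variables. Bessel's inequality gives $\mse(k)\ge h(k)$, where
\begin{equation}\label{eq:h}
h(k)=\|\Exp[\hat G(k)]-G\|_F^2+\sum_{t<k}\sum_ep_e\|\Delta_{kt}(e)\|_F^2 .
\end{equation}
From here on we use only that $\liminf_kk\,h(k)<\infty$.

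As $k\to\infty$, we have $\Exp[\hat G(k)]\to KJ$. For fixed $t$, we have $\Delta_{kt}(e)\to\alpha_tKM_e\Phi(t,0)J$, because $K\bar M=0$. Since $h(k)\to0$ along a subsequence, it follows that $KJ=G$ and
\begin{equation}\label{eq:zero}
KM_e\Phi(t,0)J=0\quad\text{for all }t\text{ and }e.
\end{equation}
Letting $t\to\infty$ gives $KM_e\Pi J=0$. Then~\eqref{eq:tel2} gives $KM_eDJ=0$. This proves~\eqref{eq:consistent}.

Put $\Xi_t=(M_e-\bar M)\Phi(t,0)J$, which tends to $M_e\Pi J$. By~\eqref{eq:zero},
\[
\sum_{t<k}\Delta_{kt}(e)=\sum_{\ell\le k}c_{k\ell}\,C\sum_{t<\ell}\alpha_t(\Phi(\ell,t+1)-\Pi)\,\Xi_t .
\]
In the inner sum, each coefficient of $\Xi_t$ tends to zero as $\ell\to\infty$. By~\eqref{eq:abs} and~\eqref{eq:tel1}, the inner sum therefore tends to $DM_e\Pi J$. So the whole expression tends to $CDM_e\Pi J$. Finally, the Cauchy--Schwarz inequality gives
\[
k\,h(k)\ge\sum_ep_e\Big\|\sum_{t<k}\Delta_{kt}(e)\Big\|_F^2 ,
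\]
and the right-hand side tends to $\sigma^2$.
\end{IEEEproof}

\subsection{From a protocol to a realization}
If $\liminf_kk\,\mse(k)=\infty$, take $G'=0$. Otherwise Lemma~\ref{lem:var} applies.

Stack the matrices $\sqrt{p_e}\,CDM_e$ vertically to form $R_0$. It has $n|\E|$ rows, each supported on an edge, and $\|R_0\Pi J\|_F=\sigma$. Place the matrices $M_eDJ$ side by side to form $S_0$. Each of its columns is supported on an edge, and $KS_0=0$ by~\eqref{eq:consistent}. By~\eqref{eq:group},
\begin{align}
C-K&=-\textstyle\sum_ep_e\,CDM_e,\label{eq:rows}\\
\Pi J-J&=\textstyle\sum_ep_e\,M_eDJ.\label{eq:cols}
\end{align}

Let $q\le N$ be the rank of $R_0$. Choose a $q\times q$ submatrix whose determinant has the largest absolute value, and let $R$ consist of the corresponding rows of $R_0$. By Cramer's rule, $R_0=TR$ where all entries of $T$ have modulus at most one. Hence $\|T\|_F^2\le n|\E|N$.

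Let $S$ consist of columns of $S_0$ whose images under $R$ form a basis of $\range(RS_0)$. Define
\[
Z'=(I-S(RS)^\dag R)J,\qquad G'=CZ'\in\Real_m .
\]
The matrix $Z'$ minimizes $\|RZ\|_F$ over all $Z$ such that the columns of $Z-J$ lie in $\range S_0$. By~\eqref{eq:cols}, $\Pi J$ is one such $Z$. Therefore $\|RZ'\|_F\le\|R\Pi J\|_F\le\sigma$.

Since $KS=0$, we have $KZ'=KJ=G$. So $G'-G=(C-K)Z'$, and~\eqref{eq:rows} with Jensen's inequality yields
\begin{align*}
\|G'-G\|_F^2&\le\sum_ep_e\|CDM_eZ'\|_F^2\\
&=\|TRZ'\|_F^2\le n^2m|\E|\,\sigma^2 .
\end{align*}
Together with Lemma~\ref{lem:var}, this proves part 1.

\subsection{From a realization to a protocol}
Let $G$ be given by~\eqref{eq:real}, and put $A=RS$. We use a randomized primal--dual iteration of Arrow--Hurwicz type~\cite{ahu}. Assign each row $r_t$ of $R$ and each column $s_t$ of $S$ to an edge that supports it.

The state consists of $z\in\R^N$, $w\in\R^N$, and a multiplier $\lambda_t$ for each row of $R$. Since $R$ has a nonzero maximal minor, its rows can be matched to distinct registers at which they are nonzero. We store $\lambda_t$ at the node that owns the register matched to $r_t$. This node is an endpoint of the edge of $r_t$. Every node thus holds at most $3m$ numbers.

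Start from $z=Ju$, $w=0$, $\lambda=0$, and output $Cz$. When $e$ is active, apply the following increments, all computed from the old values.
\begin{itemize}
\item For each row $r_t$ assigned to $e$, let $\delta_t=\alpha(r_tz-\lambda_t)/p_e$. Add $\delta_t$ to $\lambda_t$, and add $r_t^\top\delta_t$ to $w$.
\item For each column $s_t$ assigned to $e$, add $-\alpha\,s_ts_t^\top w/p_e$ to $z$.
\end{itemize}
Only registers of the endpoints of $e$ are read or changed.

At all times $w=R^\top\lambda$, and $z=Ju+Sy$ for a unique $y$. The conditional mean of the increment of $(y,\lambda)$ is
\[
\alpha\begin{bmatrix}0&-A^\top\\A&-I\end{bmatrix}\begin{bmatrix}y\\\lambda\end{bmatrix}
+\alpha\begin{bmatrix}0\\RJu\end{bmatrix}.
\]
Every eigenvalue $\mu$ of this block matrix equals $-1$ or solves $\mu^2+\mu+\varsigma^2=0$, where $\varsigma>0$ is a singular value of $A$. So the matrix is Hurwitz.

The equilibrium is $y^\star=-A^\dag RJu$ and $\lambda^\star=Rz^\star$, where $z^\star=Ju+Sy^\star$. At this point $Rz^\star-\lambda^\star=0$ and $S^\top w^\star=A^\top\lambda^\star=0$. Hence the increment vanishes there for \emph{every} edge, and Lemma~\ref{lem:small} applies with $f=0$. For small $\alpha$, the output converges exponentially in mean square to $Cz^\star=Gu$.

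It remains to check condition 2 of Definition~\ref{def:protocol}. From an arbitrary initial state, $w-R^\top\lambda$ is constant and $z=z(0)+Sy$. This changes only the constant term in the mean increment above. So for small $\alpha$ the expected dynamics converges from every initial state. This proves part 2.

\begin{remark}[Local clocks]\label{rem:local}
In~\cite[Corollary~1]{rfti}, averages are taken over random subsequences, such as the times at which a given node is active. For a constant gain, part 1 extends to such averages with an extra factor $\min_iq_i^2$, where $q_i$ is the probability that node $i$ is active.

To see this, let $\omega_i(\ell)$ be the indicator of $i\in e(\ell)$, and let $x(\ell)=Cz(\ell)$. The error of the average $\sum_{\ell\le k}\omega_i(\ell)x_i(\ell)/\sum_{\ell\le k}\omega_i(\ell)$ is at least the modulus of
\[
\frac1{k+1}\sum_{\ell\le k}\omega_i(\ell)\big(x_i(\ell)-x_i^\star\big).
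\]
The mean of this variable is $q_i$ times the bias of the uniform average, so we may assume that $KJ=G$. Its projection on $e(t)$ is $q_i$ times that of the uniform average, plus $(\omega_i(t)-q_i)(\Exp[x_i(t)]-x_i^\star)/(k+1)$. Since $\Exp[x(t)]\to x^\star$ geometrically, the squares of the extra terms sum to $O(k^{-2})$. The proof above used only the quantity~\eqref{eq:h}, so it applies.
\end{remark}

\section{Proofs of Theorem~\ref{thm:sqrt} and Corollary~\ref{cor:graphs}}\label{app:sqrt}

\subsection{Upper bound}
Let $s=\lceil\sqrt{b_3}\,\rceil$. By Theorem~\ref{thm:gap}, it suffices to show that $G\in\Real_{3s}$.

We construct local $C,J$, rows $R$, and columns $S$, each supported on an edge, such that for every $u$ the system
\begin{equation}\label{eq:system}
z\in Ju+\range S,\qquad Rz=0
\end{equation}
is solvable and all its solutions satisfy $Cz=Gu$. This is enough. Indeed, delete rows of $R$ without changing $\ker R$, and then columns of $S$ without changing $\range(RS)$, until the rank conditions of Definition~\ref{def:real} hold. Then $(I-S(RS)^\dag R)Ju$ solves~\eqref{eq:system}.

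Choose a maximal family of disjoint stars with $s$ nodes each, and call the other nodes free. A free node has at most $s-2$ free neighbors. Say that a star is \emph{near} $j$ if it contains $j$ or a neighbor of $j$. Such a star lies within distance three of $j$, so at most $b_3/s\le s$ stars are near $j$. For a star $B$, write $P_{Bj}$ and $P_{iB}$ for the corresponding parts of a column and of a row of $P$.

\emph{Registers.}
\begin{itemize}
\item Every node $j$ has a register $\mu_{jB}$ for each star $B$ near it.
\item A node $h$ in a star $B$ has two vectors $y_h,a_h\in\R^B$. We write $x_h$ for entry $h$ of $y_h$.
\item A free node $i$ has registers $x_i$ and $v_i$, a register $y_{ij}$ for each free neighbor $j$, and a register $\sigma_{iB}$ for each star $B$ near it.
\end{itemize}
No node has more than $3s$ registers. The matrix $C$ reads $x$. The matrix $J$ puts $u_h$ in entry $h$ of $a_h$ if $h$ is in a star, and puts $u_i$ in $v_i$ if $i$ is free.

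\emph{Moves.} The columns of $S$ are of three kinds.
\begin{itemize}
\item The unit vector of each register other than the $a$, $\mu$, and $v$ registers.
\item For a star with center $c$ and another node $h$, the transfer of one unit from an entry of $a_h$ to the same entry of $a_c$.
\item For each $\mu_{jB}$, the vector that adds $1$ to $\mu_{jB}$ and $P_{Bj}$ to $a_h$, where $h\in B$ is a fixed node equal or adjacent to $j$.
\end{itemize}
Then $z\in Ju+\range S$ if and only if $v_i=u_i$ for every free $i$ and, for every star $B$,
\begin{equation}\label{eq:balance}
\sum_{h\in B}a_h=u_B+\sum_{j:\,B\text{ near }j}P_{Bj}\,\mu_{jB}.
\end{equation}

\emph{Equations.} The rows of $R$ express the following conditions.
\begin{itemize}
\item $\mu_{jB}=x_j$ for every $j$ and every star $B$ near $j$.
\item In a star with center $c$: $y_c=a_c$, and $a_h=0$ and $y_h=y_c$ for $h\neq c$.
\item At a free node $i$: $y_{ij}=x_j$; next, $\sigma_{iB}=P_{iB}\,y_h$ for a fixed neighbor $h\in B$ of $i$; and finally
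\[
x_i=v_i+P_{ii}x_i+\textstyle\sum_jP_{ij}y_{ij}+\sum_B\sigma_{iB}.
\]
\end{itemize}
Every move and every equation involves one node or two adjacent nodes.

In a solution of~\eqref{eq:system}, all vectors $y_h$ in a star $B$ equal $x_B$, and~\eqref{eq:balance} becomes $x_B=u_B+(Px)_B$. The equations at a free node give $x_i=u_i+(Px)_i$. Hence $x=Gu$. Conversely, $x=Gu$ determines values of all registers that solve~\eqref{eq:system}. This proves part 1.

\subsection{Lower bound}
The \emph{type} of a realization consists of the number of rows of $R$, the number of columns of $S$, and a supporting edge for each of them. Both numbers are at most $N$. For a fixed type, \eqref{eq:real} is a rational function of at most
\[
2N+2N\cdot2m\le6nm^2
\]
real parameters. Images under rational maps, finite unions, and closures of semialgebraic sets are semialgebraic, and these operations do not increase dimension~\cite[Sect.~2.8]{bcr}. So the closure of $\Real_m$ is semialgebraic of dimension at most $6nm^2$.

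The same holds for the set of matrices $I-G^{-1}$ with $G$ invertible and in this closure. The adapted matrices form a linear space of dimension $n+n\bar d>6nm^2$. Hence, for almost every adapted $P$, the matrix $G$ has positive distance from $\Real_m$. Part 2 now follows from Theorem~\ref{thm:gap}, with $c(P)$ equal to the square of this distance divided by $n^2m|\E|$.

\subsection{Proof of Corollary~\ref{cor:graphs}}
We use the following bound of R\'onyai, Babai, and Ganapathy~\cite{rbg}. Given $t$ polynomials of degree at most $\delta$ in $v$ variables, record at each point which of them vanish. At most $\binom{t\delta+v}{v}\le(t\delta+1)^v$ different patterns occur.

Let $m\le n$, and allow any pair of nodes as a support. There are at most $(N+1)^2n^{4N}$ types. Fix one, put $A=RS$, and let $G$ be given by~\eqref{eq:real}. The entries of $\det(A^\top A)\,G$ are polynomials of degree at most $4N+2$ in at most $6nm^2$ parameters. The $n^2$ entries of the adjugate of this matrix have degree at most $n(4N+2)\le6n^3$.

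If $G=(I-P)^{-1}$, this adjugate is a nonzero multiple of $I-P$. By the assumption on $P$, its zero pattern determines the graph. So the number of graphs that admit such a $P$ with $G\in\Real_m$ is at most
\[
(N+1)^2\,n^{4N}\,(7n^5)^{6nm^2}\le2^{c'nm^2\log n}
\]
for an absolute constant $c'$. There are at least $2^{n^2/3}$ graphs on $n\ge3$ nodes. Choose $c\le1$ with $c'c^2\le1/12$. Since $\Real_m$ grows with $m$, it suffices to count for the largest admissible $m$. The exceptional fraction is then at most $2^{-n^2/4}$, and Theorem~\ref{thm:gap} concludes the proof.

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

The idea is that a node with $m$ registers can be strongly correlated with only $O(m)$ of its $d$ branches. On most edges, then, the two endpoints hold nearly orthogonal information, and the fluctuation caused by exchanging it cannot be cancelled.

We may assume that $\liminf_kk\,\mse(k)<\infty$, so that Lemma~\ref{lem:var} applies. Put
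\[
L=\sum_eM_e,\qquad D_0=D/|\E|,\qquad X_e=CD_0M_e\Pi J .
\]
Then $-LD_0=I-\Pi$ and
\begin{equation}\label{eq:sigma}
\sigma^2=|\E|\sum_e\|X_e\|_F^2 .
\end{equation}
Every node lies on $d$ edges, so $\|L\|\le d\kappa$ and $\|\Pi\|\le1+d\kappa^2$. All constants below are independent of the graph and of the protocol.

\emph{Step 1: Regularization.}
For $0<s\le1/(2\kappa)$, let $\Lambda=sI-L$ and $D_s=D_0(I+sD_0)^{-1}$. Then
\[
\Lambda^{-1}=\Pi/s+D_s,\qquad\|D_s-D_0\|\le2\kappa^2s .
\]
By~\eqref{eq:consistent},
\begin{align}
sC\Lambda^{-1}J&=G+sCD_sJ=G+O(s),\label{eq:Gs}\\
sC\Lambda^{-1}M_e\Lambda^{-1}J&=KM_e(D_s-D_0)J+CD_sM_e\Pi J\nonumber\\
&\quad+sCD_sM_eD_sJ\nonumber\\
&=X_e+O(s).\label{eq:Xs}
\end{align}
These estimates hold in operator norm. The error in~\eqref{eq:Xs} has rank at most $4m$, so it is $O(s)$ in Frobenius norm too.

\emph{Step 2: Localization.}
For fixed $s$, both $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ are bounded by constants. As in~\cite{dms}, we approximate the inverse by a polynomial. The series
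\[
\Lambda^{-1}=\|\Lambda\|^{-2}\sum_{q\ge0}\big(I-\Lambda^\top\Lambda/\|\Lambda\|^2\big)^q\Lambda^\top
\]
converges geometrically at a uniform rate. Let $\Psi$ be the sum of its terms with $2q+1\le r$. Then $\|\Psi-\Lambda^{-1}\|\to0$ uniformly as $r\to\infty$. Moreover, the block $\Psi_{ij}$ vanishes if the distance between $i$ and $j$ exceeds $r$.

Put $H=C\Psi$ and $Z=s\Psi J$. Let $H_i$ be the $m$ columns of $H$ that belong to node $i$, and $Z_i$ the $m$ rows of $Z$ that belong to it. Let $U_i\subseteq\R^\V$ be the column space of $H_i$, and $V_i\subseteq\R^\V$ the row space of $Z_i$. These spaces have dimension at most $m$, and their vectors vanish beyond distance $r$ from $i$.

For an edge $e=\{i,j\}$ and $a,b\in\{i,j\}$, put
\[
A_{ab}=H_a(M_e)_{ab}Z_b,\qquad Y_e=HM_eZ=\sum_{a,b}A_{ab}.
\]

\emph{Step 3: Transfer across an edge.}
Let the girth exceed $2r+4$. The nodes within distance $r+1$ of $e$ induce a tree. Removing $e$ splits this tree into two parts, $T_{ji}\ni i$ and $T_{ij}\ni j$. Let $E$ be the coordinate projection onto the registers of $T_{ji}$.

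Since $C$ and $J$ are local, $\e_i^\top CE=\e_i^\top C$ and $EJ\e_j=0$. Also $EL-LE=\Lambda E-E\Lambda$. Therefore
\begin{equation}\label{eq:green}
s\,\e_i^\top C\Lambda^{-1}(EL-LE)\Lambda^{-1}J\e_j=s\,\e_i^\top C\Lambda^{-1}J\e_j .
\end{equation}
Now $EL-LE=\sum_{e'}(EM_{e'}-M_{e'}E)$. Only edges with exactly one endpoint in $T_{ji}$ contribute. Apart from $e$, such edges have both endpoints at distance more than $r$ from $i$, where $\e_i^\top C\Psi$ vanishes. So if $\Lambda^{-1}$ is replaced by $\Psi$, the left side of~\eqref{eq:green} becomes
\[
g_{ij}:=\e_i^\top(A_{ij}-A_{ji})\e_j .
\]
Define $g_{ji}$ symmetrically.

Let $\tau>0$. By~\eqref{eq:Gs}, \eqref{eq:Xs}, and~\eqref{eq:green}, we can choose first $s$ and then $r$, depending only on $d,m,\kappa,\tau$, so that for all adjacent $i,j$ and $e=\{i,j\}$,
\begin{equation}\label{eq:approx}
|g_{ij}-G_{ij}|\le\tau,\qquad\|Y_e-X_e\|_F\le\tau .
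\end{equation}

\emph{Step 4: Most branches are weakly represented.}
Let $Q_{ij}$ be the coordinate projection of $\R^\V$ onto $T_{ij}$. Writing $\pi_U$ for the orthogonal projection onto a subspace $U$, define
\begin{gather*}
\varphi_{ij}=\tr(\pi_{U_i}Q_{ij}),\qquad\psi_{ij}=\tr(\pi_{V_i}Q_{ij}),\\
\eps_e=\varphi_{ij}+\varphi_{ji}+\psi_{ij}+\psi_{ji}.
\end{gather*}
For fixed $i$, the sets $T_{ij}$ are disjoint inside the ball of radius $r$ around $i$. Hence $\sum_j\varphi_{ij}\le\tr\pi_{U_i}\le m$, and likewise $\sum_j\psi_{ij}\le m$. It follows that
\begin{equation}\label{eq:budget}
\sum_e\eps_e\le2nm .
\end{equation}

\emph{Step 5: No cancellation on such edges.}
We claim that
\begin{equation}\label{eq:edge}
\|Y_e\|_F^2\ge(1-4\eps_e)(g_{ij}^2+g_{ji}^2).
\end{equation}
We may assume that $\eps=\eps_e<1/4$.

If $v\in U_i$, then $\|Q_{ij}v\|^2\le\varphi_{ij}\|v\|^2$. If also $v'\in U_j$, both vectors vanish outside $T_{ij}\cup T_{ji}$. Hence
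\[
|v^\top v'|=|(Q_{ij}v)^\top v'+v^\top Q_{ji}v'|\le c_U\|v\|\|v'\|,
\]
where $c_U=\sqrt{\varphi_{ij}}+\sqrt{\varphi_{ji}}$. The same holds for $V_i$ and $V_j$ with $c_V=\sqrt{\psi_{ij}}+\sqrt{\psi_{ji}}$. Note that $c_U^2+c_V^2\le2\eps$, and so $c_Uc_V\le\eps$.

Take orthonormal bases of $U_i$ and $U_j$, and let $\Gamma_U$ be the Gram matrix of the two bases together. Its diagonal blocks are identities, and its off-diagonal blocks have norm at most $c_U<1$. So the diagonal blocks of $\Gamma_U^{-1}$ have norm at most $1/(1-c_U^2)$, and its off-diagonal blocks have norm at most $c_U/(1-c_U^2)$. Define $\Gamma_V$ in the same way, and let $\Gamma=\Gamma_U\otimes\Gamma_V$.

Let $\theta$ collect the coordinates of the four matrices $A_{ab}\in U_a\otimes V_b$ in these bases. Then $\|Y_e\|_F^2=\theta^\top\Gamma\theta$. Let $\theta_0$ be $\theta$ with the coordinates of $A_{ii}$ and $A_{jj}$ set to zero, so that $\|\theta_0\|^2=\|A_{ij}\|_F^2+\|A_{ji}\|_F^2$. The bounds on the blocks give
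\[
\theta_0^\top\Gamma^{-1}\theta_0\le\frac{(1+c_Uc_V)\|\theta_0\|^2}{(1-c_U^2)(1-c_V^2)}\le\frac{1+\eps}{1-2\eps}\|\theta_0\|^2 .
\]
By Cauchy--Schwarz, $\|\theta_0\|^4=(\theta_0^\top\theta)^2\le(\theta_0^\top\Gamma^{-1}\theta_0)(\theta^\top\Gamma\theta)$. Therefore
\begin{equation}\label{eq:offdiag}
\|A_{ij}\|_F^2+\|A_{ji}\|_F^2\le\frac{1+\eps}{1-2\eps}\|Y_e\|_F^2 .
\end{equation}

Next, $\|\pi_{U_j}\e_i\|^2\le\varphi_{ji}$ and $\|\pi_{V_i}\e_j\|^2\le\psi_{ij}$. Hence $|\e_i^\top A_{ji}\e_j|\le\frac\eps2\|A_{ji}\|_F$, and so $|g_{ij}|\le\|A_{ij}\|_F+\frac\eps2\|A_{ji}\|_F$. With the symmetric bound for $g_{ji}$, we get
\[
g_{ij}^2+g_{ji}^2\le(1+\eps/2)^2\big(\|A_{ij}\|_F^2+\|A_{ji}\|_F^2\big).
\]
This and~\eqref{eq:offdiag} prove~\eqref{eq:edge}, because
\[
\frac{1-2\eps}{(1+\eps)(1+\eps/2)^2}\ge(1-2\eps)(1-\eps)^2\ge1-4\eps .
\]

\emph{Step 6: Conclusion.}
By~\eqref{eq:approx}, \eqref{eq:edge}, and the hypothesis on $G$,
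\[
\|X_e\|_F\ge\gamma\sqrt{2\max(1-4\eps_e,0)}-3\tau .
\]
Take $\tau=\eta\gamma/5$. This fixes $r$, and we set $g=2r+5$. Then $\|X_e\|_F^2\ge2\gamma^2(1-4\eps_e-\eta)$ for every edge. Summing over the $nd/2$ edges and using~\eqref{eq:budget} gives
\[
\sum_e\|X_e\|_F^2\ge nd\gamma^2\Big(1-\frac{16m}d-\eta\Big).
\]
The theorem follows from~\eqref{eq:sigma} and Lemma~\ref{lem:var}.

\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{rfti}
C.~Ravazzi, P.~Frasca, R.~Tempo, and H.~Ishii, ``Ergodic randomized algorithms and dynamics over networks,'' arXiv:1309.1349, 2013.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{carli}
R.~Carli, A.~Carron, L.~Schenato, and M.~Todescato, ``An exponential-rate consensus-based algorithms for estimation from relative measurements: implementation and performance analysis,'' arXiv:2611.32928.

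\bibitem{bastianello}
N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence,'' arXiv:1901.09252, 2019.

\bibitem{ryu}
E.~K. Ryu, ``Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting,'' \emph{Math. Program.}, vol.~182, 2020.

\bibitem{mt}
Y.~Malitsky and M.~K. Tam, ``Resolvent splitting for sums of monotone operators with minimal lifting,'' arXiv:2108.02897, 2021.

\bibitem{ot}
A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{dgs}
S.~Dolev, M.~G. Gouda, and M.~Schneider, ``Memory requirements for silent stabilization,'' \emph{Acta Informatica}, vol.~36, 1999.

\bibitem{kkp}
A.~Korman, S.~Kutten, and D.~Peleg, ``Proof labeling schemes,'' \emph{Distributed Computing}, vol.~22, 2010.

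\bibitem{pj}
B.~T. Polyak and A.~B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.

\bibitem{hajek}
J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.

\bibitem{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{rbg}
L.~R\'onyai, L.~Babai, and M.~K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~14, 2001.

\bibitem{hlp}
B.~Hendrickson, R.~Leland, and S.~Plimpton, ``An efficient parallel algorithm for matrix-vector multiplication,'' \emph{Int. J. High Speed Computing}, vol.~7, 1995.

\bibitem{fj}
N.~E. Friedkin and E.~C. Johnsen, ``Social influence networks and opinion change,'' \emph{Advances in Group Processes}, vol.~16, 1999.

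\bibitem{ahu}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{dms}
S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, 1984.

\end{thebibliography}

\end{document}
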